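\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\mb}{\bar m}
\newcommand{\xb}{\underline{x}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{assA}{Assumption A}
\newtheorem*{assB}{Assumption B}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Equilibrium Entry Timing for Startups with\\ Hidden Arrivals and Early Termination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a winner-takes-all entry game in which startups are founded at secret Poisson times, fail secretly at exponential times, and pay no running cost while they wait. Pure equilibria exist for every continuous prize process in a Brownian filtration that meets mild integrability and positivity conditions. Our main theorem concerns a nondecreasing log-concave prize with a break-even point, driven by a diffusion with constant volatility and nonincreasing drift. This covers standard investment payoffs under lognormal and mean-reverting prices. The equilibrium outcome is then unique among all randomized, history-dependent strategies, and is generated by an entry threshold that falls with the firm's age. Without log-concavity, any positive termination rate can destroy uniqueness. For lognormal prices and a differentiable log-concave prize, introducing termination risk lowers the threshold of young firms and raises that of old ones.
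\end{abstract}

\noindent\textbf{Mathematics Subject Classification (2020):} 60G40, 91A55, 91A15, 91G50

\section{Introduction}

A young company usually prepares its product out of public view. It does not know how many others are working on the same idea, and many of those others will fail without being noticed. It must choose a launch date under two threats: its own project may collapse, and somebody else may launch first.

\cite{LL} built a real option model around early termination and competition. Their firm is terminated at rate $\lambda_1$ before entry, and meets a competitor at rate $\lambda_2$ afterwards. Both events are exogenous, and termination risk brings entry forward. A competitor, however, is typically another startup, which chooses its own timing and faces the same risk of termination. Waiting then has a benefit that a one-firm model cannot show, because it gives rivals time to fail. This benefit is present only if the rivals wait too, so it is not clear that the model still makes a definite prediction.

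In this paper we make the competitors strategic. Startups are founded at rate $\lambda_2$, each is terminated at rate $\lambda_1$, and neither event is seen by the others. The first to enter receives a stochastic prize and the rest receive nothing. This is an equilibrium version of the market with arriving and departing competitors that Leung and Li propose in their conclusion. We omit their incubation cost, so no firm has a reason to cancel voluntarily.

We prove four results.
\begin{enumerate}
\item For a general continuous prize (Assumption A), there are an earliest and a latest equilibrium, both in pure strategies. They coincide when $\lambda_1=0$ (Theorem \ref{thm:exist}).
\item For all $\lambda_1,\lambda_2>0$, there is a bounded nondecreasing function of a Brownian motion for which they differ (Proposition \ref{prop:multi}).
\item Suppose the prize is a nondecreasing log-concave function, with a break-even point, of a diffusion with constant volatility and nonincreasing drift (Assumption B). Then the perpetual game has exactly one equilibrium outcome, however large the two rates are. It is generated by a convex, strictly decreasing threshold in the firm's age. The value function that determines the threshold is the limit of a geometrically convergent iteration. This is our main result (Theorem \ref{thm:main}).
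\item Under Assumption B, termination risk raises the threshold of old firms, compared with $\lambda_1=0$. With lognormal prices and a differentiable prize, it lowers the threshold of young firms (Proposition \ref{prop:term}).
\end{enumerate}

Exogenous random arrivals of competitors appear already in \cite{Tri}. Preemption among known players is studied by \cite{FT}, \cite{RS} and \cite{CO}, and preemption with private information by \cite{LP} and \cite{HS}. Two papers are closest to ours. \cite{BM} let two potential competitors come into play at secret times, with a deterministic payoff, and prove that all equilibria give the same distribution of moving times. \cite{DE} take a Markov payoff and two players who are unsure whether the opponent exists. They construct an equilibrium from the one-player value function by reflecting a belief process, and \cite{EW} extend the construction to consolation prizes and some asymmetric payoffs. We borrow the reflection idea, and our case $\lambda_1=0$ is a Poisson counterpart of these results. In those models a hidden rival never disappears. Once it can, the reflecting barrier depends on the equilibrium itself, and we know of no earlier existence or uniqueness theorem for that problem. We also use the Poisson populations of \cite{My} and the monotone iteration of \cite{MR}, applied to timing games by \cite{CDL}. The link between log-concave rewards and threshold rules is known in one-player problems; see \cite{HLY}.

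Section \ref{sec:form} sets up the game. Section \ref{sec:gen} treats general prizes and Section \ref{sec:main} contains the main theorem. Section \ref{sec:sens} studies the effects of the two rates, and Section \ref{sec:conc} lists open questions. The proofs are in the Appendix.

\section{Problem Formulation}\label{sec:form}

Public information is the augmented filtration $(\F_t)_{t\ge0}$ of a finite-dimensional Brownian motion. Stopping times refer to this filtration and may be infinite, in which case the payoff is zero. All firms discount at rate $\rho>0$. The first firm to enter, at time $t$, receives $G_t$.

\begin{assA}
The process $G$ is nonnegative, continuous and adapted. Moreover $\E[\sup_t \ee^{-\rho t}G_t]<\infty$, $\ee^{-\rho t}G_t\to0$ a.s., and $\mathbb P(G_{\tau+1}>0\mid\F_\tau)>0$ on $\{\tau<\infty\}$ for every stopping time $\tau$.
\end{assA}

For example, $G$ may be the post-entry value $V$ of \cite{LL}, evaluated along their price process, whenever that value is finite.

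There are no startups at time $0$. They are founded at the times of a Poisson process with rate $\lambda_2>0$. Each has an exponential lifetime with rate $\lambda_1\ge0$ (infinite if $\lambda_1=0$) and a uniform label $z\in[0,1]$. These variables are independent of one another and of $\F_\infty$. A firm knows its founding date $b$ and its label, and has no warning of its termination. Of the other firms it knows only whether one has entered, which ends the game. Ties are broken uniformly at random. We write
\[
r=\rho+\lambda_1,\qquad M(s)=\lambda_2\int_0^s\ee^{-\lambda_1t}\,dt,\qquad \mb=\lambda_2/\lambda_1\quad(\text{if }\lambda_1>0).
\]

A \emph{strategy} is a family of stopping times $\tau(b,z)\ge b$ such that $\{\tau\le t\}$ is $\mathcal B\otimes\F_t$-measurable in $((b,z),\omega)$. The label allows firms to randomize or to behave differently from one another. A strategy determines two processes,
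\begin{equation}\label{eq:Lm}
\Lambda_t=\lambda_2\iint \ee^{-\lambda_1(\tau-b)}\ind_{\{\tau\le t\}}\,db\,dz,\qquad
m_t=\lambda_2\iint \ee^{-\lambda_1(t-b)}\ind_{\{b\le t<\tau\}}\,db\,dz .
\end{equation}
Given $\F_\infty$, the planned entry times of the firms that live to reach them form a Poisson process with mean measure $d\Lambda$. Thus the market is still open at $t$ with probability $\ee^{-\Lambda_t}$. If it is, the number of hidden live firms is Poisson with mean $m_t\le M(t)$. We call $(\Lambda,m)$ the \emph{outcome}. With $C_t=\lambda_2\int_0^t\ee^{\lambda_1b}\,db$, the definitions give
\begin{equation}\label{eq:dyn}
\ee^{\lambda_1t}m_t+\int_0^t\ee^{\lambda_1s}\,d\Lambda_s=C_t,\qquad\text{that is,}\qquad dm_t=(\lambda_2-\lambda_1m_t)\,dt-d\Lambda_t .
\end{equation}

\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
Symbol & Meaning\\ \hline\hline
$\tau(b,z)$ & Planned entry time of a firm founded at $b$ with label $z$\\
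$\Lambda_t$ & Cumulative hazard of entry\\
$m_t$ & Expected number of hidden live firms\\
$M(s)$ & Expected number of live firms younger than $s$, if none enters\\
$v_t$ & Equilibrium value of a live firm while the market is open\\ \hline
\end{tabular}
\caption{Main quantities of the model.}
\end{table}

From the viewpoint of one firm, the others form a Poisson population with the same law. A firm founded at $b$ that plans to enter at $\eta\ge b$ therefore expects $\ee^{\lambda_1b}\,\E[R_\eta]$, where
\[
R_t=\ee^{-rt}G_t\int_0^1\ee^{-\Lambda_{t-}-y\Delta\Lambda_t}\,dy .
\]
The integral is the probability of winning, ties included. A strategy is an \emph{equilibrium} if, for almost every $(b,z)$, the time $\tau(b,z)$ maximizes $\E[R_\eta]$ over stopping times $\eta\ge b$. Since $\Lambda_t\le\lambda_2t$, an open market always has positive probability, and no off-path beliefs are needed.

\section{Equilibrium Timing with a General Prize}\label{sec:gen}

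For a progressively measurable $m$ with $0\le m_t\le M(t)$, define
\begin{equation}\label{eq:u}
D_t=\exp\Big(-\int_0^t(r+\lambda_2-\lambda_1m_s)\,ds\Big),\qquad
u_t=\operatorname*{ess\,sup}_{\eta\ge t}\E\Big[\frac{D_\eta}{D_t}G_\eta\,\Big|\,\F_t\Big].
\end{equation}
A firm that treats termination and preemption as exogenous discounts at rate $\rho+\lambda_1+\lambda_2$. The correction $\lambda_1m_t$ is the rate at which its hidden rivals fail.

\begin{proposition}\label{prop:char}
Under Assumption A, a strategy is an equilibrium if and only if $\Lambda$ is continuous and, almost surely,
\begin{equation}\label{eq:char}
u_t\ge \ee^{m_t}G_t\quad\text{for all }t,\qquad\text{with equality on the support of }d\Lambda .
\end{equation}
The value of a live firm is then $v_t=\ee^{-m_t}u_t$.
\end{proposition}

In equilibrium, then, $m$ is reflected downward at the barrier $\log(u/G)$, and this barrier depends on the future of $m$.

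\begin{theorem}\label{thm:exist}
Let Assumption A hold.
\begin{enumerate}
\item[(i)] There are equilibrium outcomes $(\Lambda^-,m^-)$ and $(\Lambda^+,m^+)$ such that every equilibrium satisfies $m^-\le m\le m^+$ and $\Lambda^+\le\Lambda\le\Lambda^-$.
\item[(ii)] Every equilibrium outcome is generated by the pure equilibrium
\[
\tau(b)=\inf\{t\ge b:\ G_t\ge \ee^{-M(t-b)}u_t\}.
\]
\item[(iii)] If $\lambda_1=0$, the outcome is unique, and $u$ is the one-firm value with discount rate $\rho+\lambda_2$.
\end{enumerate}
\end{theorem}

Part (iii) gives a justification for exogenous competition. Without termination, a firm founded at time $0$ has the same value as if every rival entered on the day it was founded. With termination, the patience of some firms rewards the patience of others, and expectations can be self-fulfilling.

\begin{proposition}\label{prop:multi}
Let $\rho,\lambda_1,\lambda_2>0$, and let $X$ be a standard Brownian motion started at $0$. There is a bounded, continuous, nondecreasing $g\ge0$, vanishing on a half-line, such that the game with $G_t=g(X_t)$ has at least two equilibrium outcomes.
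\end{proposition}

The function $g$ has a low step and a high step. In one equilibrium nobody enters before the high step. In the other, every live firm rushes in at the low step.

\section{The Unique Entry Threshold}\label{sec:main}

Let $B$ be one coordinate of the public Brownian motion.

\begin{assB}
The factor $X$ solves $dX_t=\mu(X_t)\,dt+\sigma\,dB_t$ and never leaves $\mathcal I=(\ell,\infty)$, where $\ell\ge-\infty$, $\sigma>0$, and $\mu$ is locally Lipschitz and nonincreasing. The prize is $G_t=g(X_t)$ and satisfies Assumption A from every starting point. The function $g$ is continuous and nondecreasing. For some break-even point $\xb\in\mathcal I$, it vanishes on $(\ell,\xb]$ and is positive and log-concave on $(\xb,\infty)$.
\end{assB}

The assumption holds for the payoff $(P_t-I)^+$ with $I>0$ in three standard models of the price $P$. Take $X=\log P$ for a geometric Brownian motion with growth rate below $\rho$, or for an exponential Ornstein--Uhlenbeck process. Take $X=\sqrt P$ for a Cox--Ingersoll--Ross process satisfying Feller's condition. In the lognormal model it also holds for $(\widetilde V(P_t)-I)^+$ with $I\ge0$, where $\widetilde V$ is the value of an operating firm with an abandonment option in \citet[Proposition 3.1]{LL}. Indeed, in the variable $y=\log(P/\widetilde a^*)$ and their notation, the derivative of $\widetilde V$ is proportional to $(\ee^y-\ee^{k_1y})^+$ with $k_1<0$. This is log-concave, and so is its integral from any fixed point.

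Let $\lambda_1>0$. It is convenient to use $n=\mb-m$, for which
\begin{equation}\label{eq:n}
dn_t=-\lambda_1n_t\,dt+d\Lambda_t,\qquad n_0=\mb,\qquad D_t=\exp\Big(-rt-\lambda_1\int_0^tn_s\,ds\Big).
\end{equation}
Let $\mathcal N$ be the set of continuous nondecreasing functions $N:\mathcal I\to[0,\mb]$. Given $N\in\mathcal N$ and an initial value $n\in[0,\mb]$, put
\begin{equation}\label{eq:nN}
n^N_t=\max\Big\{n\ee^{-\lambda_1t},\ \max_{s\le t}\ee^{-\lambda_1(t-s)}N(X_s)\Big\},\qquad
D^N_t=\exp\Big(-rt-\lambda_1\int_0^tn^N_s\,ds\Big).
\end{equation}
We write $\E_{x,n}$ when $X_0=x$, and $\E_x=\E_{x,0}$. With $T_y=\inf\{t:X_t\ge y\}$, define
\begin{equation}\label{eq:Phi}
U_N(x)=\sup_{y\ge x}\ g(y)\,\E_x\big[D^N_{T_y}\big],\qquad
\Phi N=\Big(\mb+\log\frac{g}{U_N}\Big)^+ .
\end{equation}
The function $U_0$, which corresponds to $N\equiv0$, is the value of a startup with no competitors.

\begin{theorem}\label{thm:main}
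Let Assumption B hold and let $\rho,\lambda_1,\lambda_2>0$.
\begin{enumerate}
\item[(i)] The map $\Phi$ has exactly one fixed point $N^*$ in $\mathcal N$. With $U^*=U_{N^*}$,
\[
0\le U_{\Phi^k0}-U^*\le\Big(\frac{\lambda_1}{\rho+\lambda_1}\Big)^k\sup_{\mathcal I}(U_0-g)<\infty,\qquad k\ge0 .
\]
\item[(ii)] The threshold
\begin{equation}\label{eq:e}
e^*(s)=\min\{x:\ g(x)\ge\ee^{-M(s)}U^*(x)\},\qquad s\ge0,
\end{equation}
is continuous, convex and strictly decreasing, and $e^*(\infty)>\xb$. The strategy
\begin{equation}\label{eq:rule}
\tau^*(b)=\inf\{t\ge b:\ X_t\ge e^*(t-b)\}
\end{equation}
is an equilibrium.
\item[(iii)] Every equilibrium has the same outcome and value process as \eqref{eq:rule}. Namely, $m=\mb-n^{N^*}$, with initial value $n=\mb$ in \eqref{eq:nN}.
\end{enumerate}
\end{theorem}

To follow \eqref{eq:rule}, a firm needs only the current price and its own age. The contraction factor has a simple meaning. An error about rivals' values passes into a firm's own value at rate at most $\lambda_1$, because that is the rate at which rivals fail. The firm discounts the error at rate $\rho+\lambda_1$, because it fails at that rate too. The first of these bounds uses the fact that the price stays below the level at which entry last took place. This is where log-concavity matters, and it fails for the two-step prize.

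\begin{remark}
Uniqueness concerns the outcome. All live firms have the same preferences, so equilibrium does not determine which of them enters. The curve $e^*$ still has a meaning in every equilibrium: $\Lambda$ starts to increase at $\inf\{t:X_t>e^*(t)\}$.
\end{remark}

\section{Sensitivity Analysis}\label{sec:sens}

For $k\ge\rho$, let $\widehat U_k(x)=\sup_\eta\E_x[\ee^{-k\eta}g(X_\eta)]$, and let $\hat x(k)=\min\{x:\widehat U_k(x)=g(x)\}$ be the one-firm threshold.

\subsection{Early Termination}

\begin{proposition}\label{prop:term}
Let Assumption B hold. For $\lambda_1=0$, the unique outcome is generated by the rule \eqref{eq:rule} with the continuous threshold
\[
e^0(s)=\min\{x:\ g(x)\ge\ee^{-\lambda_2s}\,\widehat U_{\rho+\lambda_2}(x)\}.
\]
For every $\lambda_1>0$, with the same $\rho$ and $\lambda_2$, the following hold.
\begin{enumerate}
\item[(i)] $e^*(s)>e^0(s)$ for all sufficiently large $s$.
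\item[(ii)] If $\mu$ is constant and $g$ is differentiable on $(\xb,\infty)$, then $e^*(s)<e^0(s)$ for all sufficiently small $s$.
\item[(iii)] If $\mu$ is constant and $\lambda_1<\lambda_2$, the ratio of $v_0$ to its value for $\lambda_1=0$ tends to infinity as $X_0\to-\infty$.
\end{enumerate}
\end{proposition}

In the lognormal model, the one-firm conclusion that termination risk hastens entry thus survives for young firms and is reversed for old ones. Without termination, hidden rivals accumulate without bound and push the threshold down to break-even. With termination, their expected number never exceeds $\lambda_2/\lambda_1$. By (iii), a founder who starts far from profitability can prefer a market in which every firm, including her own, may fail.

\subsection{Competition Risk}

\begin{corollary}\label{cor:comp}
Under Assumption B with $\lambda_1>0$, the threshold $e^*(s)$ is nonincreasing in $\lambda_2$ at every age $s$. Moreover,
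\[
\hat x(\rho+\lambda_1+\lambda_2)\le e^*(0)\le\hat x(\rho+\lambda_1).
\]
\end{corollary}

The lower bound is the threshold under exogenous preemption at rate $\lambda_2$. The upper bound is the threshold without competition.

\section{Concluding Remarks}\label{sec:conc}

When competitors share a startup's termination risk, entry timing becomes a coordination problem. We have shown that this problem can have several solutions, and that under Assumption B it has exactly one outcome, given by an age-dependent threshold.

Our proofs do not cover three natural extensions. With an incubation cost, firms would also cancel voluntarily, and a rival's delay would prolong one's own spending, so the monotonicity used here is lost. A positive payoff for later entrants would require a continuation game after each entry. Upward price jumps would allow ties that cannot be avoided by moving slightly earlier.

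\appendix
\section{Appendix}

We use the following facts from \citet[Appendix D]{KS}. Let $\xi$ be continuous and adapted, with $0\le\xi_t\le\ee^{-\rho t}G_t$ and $\xi_\infty=0$. Its Snell envelope $Y$ is the smallest supermartingale above $\xi$. It equals a uniformly integrable martingale minus a continuous nondecreasing process $A$, and $dA$ is carried by $\{Y=\xi\}$. A stopping time $\tau\ge b$ is optimal from $b$ if and only if $Y_\tau=\xi_\tau$ and $A_\tau=A_b$. Also $Y_\infty=0$. Since the filtration is Brownian, $Y$ is continuous and all stopping times are predictable. In particular, $u$ in \eqref{eq:u} is continuous, and it is positive by Assumption A.

\subsection{Proof of Proposition \ref{prop:char}}

By \eqref{eq:dyn}, $D_t=\ee^{-rt-\Lambda_t-m_t}$. Hence $R=D\ee^mG$ when $\Lambda$ is continuous. For a continuous process $Y\ge R$ with $Y_\infty=0$, and a continuous nondecreasing $A$, \eqref{eq:Lm} and Fubini's theorem give
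\begin{equation}\label{eq:fub}
\begin{aligned}
\textstyle\int(Y-R)\,d\Lambda=0\ \text{a.s.}&\iff Y_\tau=R_\tau\ \text{a.s., for a.e. }(b,z),\\
\textstyle\int m\,dA=0\ \text{a.s.}&\iff A_\tau=A_b\ \text{a.s., for a.e. }(b,z).
\end{aligned}
\end{equation}

\emph{Necessity.} Let $\tau=\tau(b,z)$ be optimal. Then $G_\tau>0$ on $\{\tau<\infty\}$, since otherwise waiting one more unit of time on $\{G_\tau=0\}$ would be strictly better. Let $\tau_k$ announce $\tau$. Then $R_{\tau_k\vee b}$ converges to $\ee^{-r\tau-\Lambda_{\tau-}}G_\tau$ on $\{b<\tau<\infty\}$, and to $R_\tau$ elsewhere. Optimality and dominated convergence force $\Delta\Lambda_\tau=0$ on $\{b<\tau<\infty\}$. Therefore
\[
\sum_t(\Delta\Lambda_t)^2=\int\Delta\Lambda\,d\Lambda\le\lambda_2\int_0^\infty\Delta\Lambda_b\,db=0,
\]
and $\Lambda$ is continuous.

Let $Y$ be the Snell envelope of $R$, with compensator $A$. By \eqref{eq:fub}, $Y=R$ on the support of $d\Lambda$, and $dA$ is carried by $\{Y=R,\ m=0\}\subset\{Y=DG\}$. So $Y$ dominates $DG$ and, from any time, is a martingale until it meets $DG$. It is thus the Snell envelope of $DG$, that is, $Y=Du$. This proves \eqref{eq:char} and gives $v_t=\ee^{rt+\Lambda_t}Y_t=\ee^{-m_t}u_t$.

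\emph{Sufficiency.} The supermartingale $Y=Du$ dominates $R$ and equals it on the support of $d\Lambda$. Its compensator is carried by $\{u=G\}$, where $m=0$ by \eqref{eq:char} and $u>0$. By \eqref{eq:fub}, for almost every $(b,z)$ we have $\E[R_\tau]=\E[Y_b]\ge\E[R_\eta]$ for all $\eta\ge b$. \qed

\subsection{Proof of Theorem \ref{thm:exist}}

\begin{lemma}\label{lem:refl}
Let $\beta$ be continuous and adapted, with values in $[0,\infty]$. Put
\[
Q_t=\max_{s\le t}(C_s-\ee^{\lambda_1s}\beta_s)^+,\qquad(\mathcal R\beta)_t=\ee^{-\lambda_1t}(C_t-Q_t).
\]
Then $m=\mathcal R\beta$, $d\Lambda=\ee^{-\lambda_1t}dQ$ is the only continuous solution of \eqref{eq:dyn} for which $\Lambda$ is nondecreasing from $0$, $m\le\beta$, and $d\Lambda$ is carried by $\{m=\beta\}$. It is the outcome of the strategy $\tau(b)=\inf\{t\ge b:\beta_t\le M(t-b)\}$.
\end{lemma}

\begin{proof}
Truncating $\beta_t$ at $M(t)+1$ changes nothing. The first claim is then Skorokhod's reflection lemma for $\ee^{\lambda_1t}(\beta_t-m_t)$. Next, $M(t-b)=\ee^{-\lambda_1t}(C_t-C_b)$. So for $b>0$ we have $\tau(b)\le t$ exactly when $C_b\le Q_t$. By \eqref{eq:Lm}, the outcome of this strategy satisfies $\int_0^t\ee^{\lambda_1s}d\Lambda_s=\int\ind_{\{C_b\le Q_t\}}\,dC_b=Q_t$.
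\end{proof}

Define $\Gamma m=\mathcal R(\log(u/G))$, with $u$ given by \eqref{eq:u}. By Proposition \ref{prop:char} and Lemma \ref{lem:refl}, equilibrium outcomes correspond exactly to fixed points of $\Gamma$, and (ii) holds. If $\lambda_1=0$, then $\Gamma$ is constant, which gives (iii).

The map $\Gamma$ is order preserving and $0\le\Gamma m\le M$. Its iterates $m^k$ therefore increase when started from $0$, and decrease when started from $M$. In either case let $m$ be the limit, and let $(D^k,u^k)$ and $(D,u)$ be the associated processes. Then $D^k\to D$ locally uniformly and $D^k_t\le\ee^{-rt}$. By Assumption A, $\delta_k=\sup_t|D^k_t-D_t|G_t$ tends to $0$ in $L^1$. We have $|D^k_tu^k_t-D_tu_t|\le\E[\delta_k\mid\F_t]$. By Doob's inequality, $\log(u^k/u)\to0$ locally uniformly, almost surely along a subsequence. The formula for $\mathcal R$ gives $\Gamma m^k\to\Gamma m$ along it, so $m=\Gamma m$.

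Every fixed point lies between the two limits. The order of the hazards follows from $\Lambda_t=\lambda_2t-m_t-\lambda_1\int_0^tm_s\,ds$. \qed

\subsection{Proof of Proposition \ref{prop:multi}}

\emph{The prize.} Put $\gamma_0=\sqrt{2r}$, $\gamma_i=\sqrt{2(r+\lambda_i)}$ for $i=1,2$, and $p=\ee^{-\mb}$. For $L,H>0$ and $i=0,1$, define
\[
f_i(x)=\ee^{\gamma_ix}+(H-\ee^{\gamma_iL})\frac{\sinh(\gamma_ix^+)}{\sinh(\gamma_iL)},\qquad x\le L .
\]
This is the value, at discount rate $\gamma_i^2/2$, of receiving $1$ at $0$ or $H$ at $L$, whichever is hit first. So $f_0\ge f_1>0$, and both are convex on each side of $0$. Choose $H$ so that $F=pf_0+(1-p)f_1$ has no kink at $0$:
\[
p\gamma_0\frac{H-\ee^{\gamma_0L}}{\sinh(\gamma_0L)}+(1-p)\gamma_1\frac{H-\ee^{\gamma_1L}}{\sinh(\gamma_1L)}=0 .
\]
Then $H>1$, and as $L\to\infty$,
\[
H\ee^{-\gamma_0L}\to1+\frac{(1-p)\gamma_1}{p\gamma_0}>\frac1p .
\]
Fix $L$ and $\delta>0$ with $pH\ee^{-\gamma_0L-\gamma_2\delta}>1$. The function $F$ is convex, with $F(0)=1$ and $F'(0)\ge\gamma_0$. Set
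\[
g_1(x)=1\wedge(1+F'(0)x)^+,\qquad g_2(x)=H\big(1\wedge(x-L)^+/\delta\big),\qquad g=g_1\vee g_2 .
\]
Then $g\le H$, $g\le F$ on $(-\infty,L]$, and $g_1(x)\le\ee^{\gamma_0(x\wedge L)}$.

\emph{A late equilibrium.} Take an equilibrium for the prize $g_2(X)$. Its hazard $\Lambda$ increases only when $X>L$. From time $t$, let $T'$ and $T$ be the first times at which $X\ge L$ and $X\ge L+\delta$. By \eqref{eq:dyn}, $\Lambda_T-\Lambda_t\le\mb+\lambda_2(T-T')$. Entering at $T$ shows that
\[
v_t\ge pH\ee^{-\gamma_0(L-X_t)^+-\gamma_2\delta}>g_1(X_t).
\]
Hence $u\ge\ee^mg(X)$. Replacing $g_2$ by $g$ therefore leaves both $u$ and \eqref{eq:char} intact. We obtain an equilibrium for $g$ in which $m_t=M(t)$ until $X$ reaches $L$.

\emph{An early equilibrium.} We show by induction that every iterate $m=\Gamma^k0$ vanishes on $\{t:X_t=0\}$. Each iterate is continuous and solves \eqref{eq:dyn} with a nondecreasing $\Lambda$. Suppose $m$ has the stated property. Put $n=\mb-m$, $\alpha=\ee^{-n}\in[p,1]$, and
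\[
S_t=D_t\big[\alpha_tf_0(X_t)+(1-\alpha_t)f_1(X_t)\big].
\]
Apply the It\^o--Tanaka formula from a stopping time $s$ with $X_s=0$ until $X$ next hits $L$. The local time term vanishes, because $\alpha=p$ on $\{X=0\}$ and $F$ has no kink. The remaining finite variation part is
\[
D_t\big[\lambda_1(1-\ee^{-n_t}-n_t)f_1(X_t)\,dt-\alpha_t(f_0-f_1)(X_t)\,d\Lambda_t\big]\le0 .
\]
On this time interval $S\ge DF(X)\ge Dg(X)$. At its end $S=DH$, which dominates all later values of $Dg(X)$. Hence $u_s\le S_s/D_s=1=g(0)$.

Taking for $s$ the first zero after each rational time, and using continuity, we get $u=g(X)$ on $\{X=0\}$. So $\Gamma m$ vanishes there, which completes the induction. The limit $m^-$ also vanishes there. Since $X$ has positive zeros before it reaches $L$, the two outcomes differ. \qed

\subsection{Proof of Theorem \ref{thm:main}}

We begin with two lemmas on \eqref{eq:Phi}.

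\begin{lemma}\label{lem:shape}
For $N\in\mathcal N$ there are a point $x_N>\xb$ and a positive, nondecreasing, log-convex function $\Psi$ such that $\E_x[D^N_{T_y}]=\Psi(x)/\Psi(y)$ for $x\le y$, and
\[
U_N=\Psi\ \text{ on }(\ell,x_N],\qquad U_N=g\ \text{ on }[x_N,\infty).
\]
The ratio $g/\Psi$ increases strictly from $0$ to $1$ on $[\xb,x_N]$ and is nonincreasing afterwards. In particular, $U_N$ is continuous and nondecreasing, $U_N-g$ is bounded, and $\Phi$ is an order-preserving map of $\mathcal N$ into itself.
\end{lemma}

\begin{proof}
Let $q(x,y)=\E_x[D^N_{T_y}]\in(0,1]$. As $N$ is nondecreasing, $n^N_{T_y}=N(y)$. The strong Markov property gives $q(x,y')=q(x,y)q(y,y')$ for $x\le y\le y'$. So $q(x,y)=\Psi(x)/\Psi(y)$ for a nondecreasing $\Psi>0$.

Run $X$ from $x$ and $X'$ from $x+h$, $h>0$, with the same Brownian motion. The paths do not cross, and $X'-X$ is nonincreasing because $\mu$ is. Thus $X\le X'\le X+h$. It follows that $X'$ reaches $y+h$ no earlier than $X$ reaches $y$, and that its discount rate is at least as high at all times. Hence $q(x+h,y+h)\le q(x,y)$. So $\log\Psi$ is midpoint convex and, being monotone, convex.

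The ratio $g/\Psi$ is therefore continuous and log-concave on $(\xb,\infty)$. It vanishes at $\xb$. It also tends to $0$ at infinity, because $g(y)q(x,y)\le\E_x[\ee^{-\rho T_y}G_{T_y}]\to0$ by Assumption A. Let $x_N$ be its smallest maximizer, and scale $\Psi$ so that $\Psi(x_N)=g(x_N)$. The claims on $U_N$ follow from $U_N(x)=\Psi(x)\sup_{y\ge x}(g/\Psi)(y)$. Finally, raising $N$ lowers $U_N$ and so raises $\Phi N$.
\end{proof}

Define $w_N(x,n)=\E_{x,n}[D^N_Tg(X_T)]$ with $T=T_{x_N}$. This is nonincreasing in $n$ and equals $U_N(x)$ for $n\le N(x)$.

\begin{lemma}\label{lem:super}
Suppose $N\in\mathcal N$ equals a constant $\bar n$ on $[x_N,\infty)$, and the initial value is $n\le\bar n$. Then $D^N_tw_N(X_t,n^N_t)$ satisfies the supermartingale inequality between any two ordered stopping times.
\end{lemma}

\begin{proof}
While $X\ge x_N$, the discount rate is the constant $k=r+\lambda_1\bar n$. By the strong Markov property, $\Psi(x)=\E_x[\ee^{-k\eta}\Psi(X_\eta)]$ for the exit time $\eta$ of any bounded interval in $(x_N,\infty)$ containing $x$. So $\frac12\sigma^2\Psi''+\mu\Psi'=k\Psi$ on $(x_N,\infty)$. With $\pi=(\log\Psi)'$, log-convexity gives $\frac12\sigma^2\pi^2+\mu\pi\le k$ there.

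On this half-line the one-sided derivatives of $\varphi=\log g$ lie in $[0,\pi]$, by Lemma \ref{lem:shape}. Convexity of the quadratic gives $\frac12\sigma^2\varphi'^2+\mu\varphi'\le k$. Since $\varphi$ is concave, the It\^o--Tanaka formula shows that $\ee^{-kt}g(X_t)$ is a supermartingale until $X$ falls to $x_N$. The same is true of $\ee^{-kt}\Psi(X_t)$.

Fix $y>x_N$ and let $c=\Psi(y)/g(y)\ge1$. Define $w^y=w_N$ for $x\le x_N$ and $w^y=\Psi\wedge cg$ for $x\ge x_N$. Then $w_N\le w^y\le cw_N$. Since $\Psi\le cg$ on $[x_N,y]$, we have $w^y(x,n)=\Psi(y)\E_{x,n}[D^N_{T_y}]$ for all $x\le y$.

Thus $D^Nw^y(X,n^N)$ is a martingale from any point below $y$ until $X$ reaches $y$. From any point above $x_N$ until $X$ reaches $x_N$, it is the minimum of two supermartingales. The alternating hitting times of $y$ and $x_N$ tend to infinity, so Fatou's lemma gives the supermartingale inequality on the whole time axis. Now let $y\downarrow x_N$, so that $c\to1$.
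\end{proof}

For $N\equiv0$, the two lemmas show that $U_0=\widehat U_r$. In that case $r$ can be replaced by any $k\ge\rho$. So each $\widehat U_k$ has the shape described in Lemma \ref{lem:shape}.

\medskip
\emph{Step 1: a fixed point.} Let $N_k=\Phi^k\mb$, and let $N^*$ be the decreasing limit. For $k\ge1$ and $\xb<x<x'$, the monotonicity of $U_{N_{k-1}}$ gives
\[
0\le N_k(x')-N_k(x)\le\log g(x')-\log g(x).
\]
Also $N_k\le N_1$, which vanishes on a neighborhood of $(\ell,\xb]$. So $N^*\in\mathcal N$, and the convergence is locally uniform by Dini's theorem. Hence $D^{N_k}\uparrow D^{N^*}$, $U_{N_k}\uparrow U_{N^*}$, and $\Phi N^*=N^*$. Every other fixed point lies below $N^*$. We write $x^*,U^*,w,n^*,D^*$ for the objects attached to $N^*$. Note that $N^*=\mb$ on $[x^*,\infty)$.

\medskip
\emph{Step 2: the threshold rule is an equilibrium.} Let $N^*(x)\le n\le\mb$. Raising the initial value from $N^*(x)$ to $n$ raises $\lambda_1\int_0^tn^*_s\,ds$ by at most $n-N^*(x)$. Therefore
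\begin{equation}\label{eq:w}
U^*(x)\ \ge\ w(x,n)\ \ge\ \ee^{N^*(x)-n}U^*(x)\ \ge\ \ee^{\mb-n}g(x),
\end{equation}
with equality throughout if $n=N^*(x)>0$. In particular $w\ge g$. By Lemma \ref{lem:super} and the definition of $w$, the process $D^*w(X,n^*)$ agrees with the Snell envelope of $D^*g(X)$ at every stopping time. Both are optional, so they are indistinguishable.

Take the initial value $\mb$ and put $\beta=\log(U^*/g)$. Since $C_t=\mb(\ee^{\lambda_1t}-1)$, the process $m^*=\mb-n^*$ equals $\mathcal R(\beta(X))$. The process \eqref{eq:u} associated with it is $u^*=w(X,n^*)$. The hazard increases only when $m^*=\beta(X)$, and then $n^*=N^*(X)>0$. So \eqref{eq:w} gives \eqref{eq:char}. By Lemma \ref{lem:refl}, this outcome is generated by \eqref{eq:rule}, which is therefore an equilibrium.

By Lemma \ref{lem:shape}, $\beta$ is convex and continuous on $(\xb,x^*]$, and decreases strictly from $\infty$ to $0$. The function $M$ is concave, strictly increasing and bounded by $\mb$. So $e^*=\beta^{-1}\circ M$ has the stated properties, and (ii) is proved.

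\medskip
\emph{Step 3: the contraction estimate.}

\begin{lemma}\label{lem:key}
Let $n^*$ have initial value $n\in[0,\mb]$, and let $\kappa\ge0$. Let $n'$ be continuous and adapted, with $n'_0\ge n$ and $\ee^{\lambda_1t}n'_t$ nondecreasing. Suppose that
\[
n'_t\ge\mb+\log\frac{g(X_t)}{U^*(X_t)+\kappa}\qquad\text{whenever }n^*_t=N^*(X_t)>0 .
\]
Then $(n^*_t-n'_t)\,U^*(X_t)\le\kappa$ for all $t$. Moreover, with $D'_t=\exp(-rt-\lambda_1\int_0^tn'_s\,ds)$,
\begin{equation}\label{eq:key}
\E\Big[\frac{D'_\eta}{D'_t}g(X_\eta)\,\Big|\,\F_t\Big]\le w(X_t,n^*_t)+\frac{\lambda_1}{r}\,\kappa
\end{equation}
for every stopping time $\eta\ge t$.
\end{lemma}

\begin{proof}
Suppose $n^*_t>n'_t$. As $n'_t\ge n\ee^{-\lambda_1t}$, there is $s\le t$ with $n^*_t=\ee^{-\lambda_1(t-s)}N^*(X_s)>0$. This forces $n^*_s=N^*(X_s)$. It also forces $X_t\le X_s$, because $N^*(X_t)\le n^*_t<N^*(X_s)$ if $s<t$. Since $U^*$ is nondecreasing,
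\[
n^*_t-n'_t\le\ee^{-\lambda_1(t-s)}\big(N^*(X_s)-n'_s\big)\le\log\Big(1+\frac{\kappa}{U^*(X_s)}\Big)\le\frac{\kappa}{U^*(X_t)} .
\]
This is the first claim. Next, on $\{\eta<\infty\}$,
\[
\frac{D'_\eta}{D'_t}-\frac{D^*_\eta}{D^*_t}=\int_t^\eta\lambda_1(n^*_s-n'_s)\,\frac{D'_s}{D'_t}\,\frac{D^*_\eta}{D^*_s}\,ds .
\]
Multiply by $g(X_\eta)$, replace $n^*-n'$ by its positive part, and condition the integrand on $\F_s$. By Step 2, on $\{s\le\eta\}$,
\[
\E\Big[\frac{D^*_\eta}{D^*_s}g(X_\eta)\,\Big|\,\F_s\Big]\le w(X_s,n^*_s)\le U^*(X_s).
\]
By the first claim, the integral contributes at most $\lambda_1\kappa\int_t^\infty\ee^{-r(s-t)}ds=\lambda_1\kappa/r$. This proves \eqref{eq:key}.
\end{proof}

Let $N\in\mathcal N$ and $\kappa=\sup(U_N-U^*)^+$, which is finite by Lemma \ref{lem:shape}. Apply Lemma \ref{lem:key} with initial value $0$, $n'=n^{\Phi N}$, $t=0$ and $\eta=T_y$. It gives
\[
U_{\Phi N}-U^*\le\frac{\lambda_1}{r}\sup(U_N-U^*)^+ .
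\]
Every fixed point $N$, and every iterate $N=\Phi^k0$, satisfies $N\le N^*$ and hence $U_N\ge U^*$. Since $\lambda_1<r$, part (i) follows.

\medskip
It remains to prove (iii). Fix an arbitrary equilibrium, with processes $\Lambda$, $u$ and $n=\mb-m$. Let $n^*$ have initial value $\mb$.

\medskip
\emph{Step 4: $n\ge n^*$.} We have $u\le\widehat U_r(X)$ and $u^*\ge g(X)$, and $\widehat U_r-g$ is bounded. So there is a smallest constant $\kappa\in[0,\infty)$ such that $u\le u^*+\kappa$ at all times, almost surely. Whenever $n^*_t=N^*(X_t)$ we have $u^*_t=U^*(X_t)$, and \eqref{eq:char} gives
\[
n_t\ge\mb+\log\frac{g(X_t)}{u_t}\ge\mb+\log\frac{g(X_t)}{U^*(X_t)+\kappa}.
\]
By \eqref{eq:n}, Lemma \ref{lem:key} applies with $n'_t=n_t$. Then \eqref{eq:key} and continuity give $u\le u^*+\lambda_1\kappa/r$, so $\kappa=0$. The first claim of the lemma now yields $n^*\le n$.

\medskip
\emph{Step 5: $n\le n^*$.} Let $\Sigma$ be the support of $d\Lambda$. Call $N\in\mathcal N$ a \emph{bound} if $n_t\le N(X_t)$ for all $t\in\Sigma$, almost surely. The constant $\mb$ is a bound. We show that $\Phi N$ is a bound whenever $N$ is.

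Let $s=\inf\{t:\Lambda_t>a\}$ for a rational $a\ge0$, and work on $\{s<\infty\}$, where $s\in\Sigma$. The process $\ee^{\lambda_1t}n_t$ is locally constant off $\Sigma$. Looking at the last point of $\Sigma$ in $[s,t]$, we get
\[
n_t\le\max_{s\le t'\le t}\ee^{-\lambda_1(t-t')}N(X_{t'}),\qquad t\ge s .
\]
The right side is $n^N$ restarted at $s$. Use first passage times to rational levels in \eqref{eq:u}. The strong Markov property then gives $u_s\ge U_N(X_s)$. These times $s$ are dense in $\Sigma$, so by continuity $u\ge U_N(X)$ on $\Sigma$. On $\Sigma$ we also have $n=\mb+\log(g(X)/u)$, by \eqref{eq:char}. Thus $\Phi N$ is a bound.

By induction every $N_k$ of Step 1 is a bound, and hence so is $N^*$. Looking at the last point of $\Sigma$ in $[0,t]$, if there is one, gives $n_t\le n^*_t$. Together with Step 4, $m=m^*$. This determines $\Lambda$, $u$ and $v$. \qed

\subsection{Proof of Proposition \ref{prop:term}}

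For $\lambda_1=0$, Theorem \ref{thm:exist} gives $u=\widehat U_{\rho+\lambda_2}(X)$. Since $\widehat U_{\rho+\lambda_2}$ has the shape in Lemma \ref{lem:shape}, the rule in Theorem \ref{thm:exist}(ii) is the threshold rule $e^0$. This threshold is continuous, with $e^0(0)=\hat x(\rho+\lambda_2)$ and $e^0(\infty)=\xb$. As $e^*(\infty)>\xb$, (i) follows.

Now let $\mu$ be constant. Then $\E_x[\ee^{-kT_y}]=\ee^{-\theta(k)(y-x)}$ for $x\le y$, where
\[
\theta(k)=\big(\sqrt{\mu^2+2\sigma^2k}-\mu\big)/\sigma^2 .
\]

(ii) Fix $a\in(0,\mb)$, and let $J$ be Poisson with mean $a$. For small $\varepsilon>0$ we have $N^*(x^*-\varepsilon)\ge a$. Starting from $x^*-\varepsilon$, this gives $n^*_t\ge a\ee^{-\lambda_1t}$. With $T=T_{x^*}$, and since $g\le U^*$,
\[
\frac{g(x^*-\varepsilon)}{g(x^*)}\le\E_{x^*-\varepsilon}\Big[\ee^{-rT-a(1-\ee^{-\lambda_1T})}\Big]=\E\big[\ee^{-\varepsilon\theta(r+\lambda_1J)}\big].
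\]
Subtract from $1$ and divide by $\varepsilon$. Let $\varepsilon\downarrow0$ and then $a\uparrow\mb$, using Fatou's lemma. With $J$ now of mean $\mb$,
\[
\frac{g'(x^*)}{g(x^*)}\ge\E\big[\theta(\rho+\lambda_1(1+J))\big]=\frac1{\mb}\,\E\big[J\,\theta(\rho+\lambda_1J)\big]>\theta(\rho+\lambda_2).
\]
The equality is the size-bias identity for the Poisson law. The last step is Jensen's inequality for the strictly convex function $j\mapsto j\,\theta(\rho+\lambda_1j)$ on $[0,\infty)$. The point $e^0(0)$ maximizes the concave function $\log g(x)-\theta(\rho+\lambda_2)x$. Hence $e^*(0)=x^*<e^0(0)$, and (ii) follows by continuity.

(iii) The function $N^*$ vanishes below $\xb$. So for $X_0=x<\xb$,
\[
v_0=w(x,\mb)\ge\ee^{-\mb}\,\ee^{-\theta(\rho+\lambda_1)(\xb-x)}\,w(\xb,\mb),
\]
where $w(\xb,\mb)>0$. For $\lambda_1=0$, the value is a constant multiple of $\ee^{\theta(\rho+\lambda_2)x}$. Since $\theta$ is strictly increasing, the ratio diverges as $x\to-\infty$. \qed

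\subsection{Proof of Corollary \ref{cor:comp}}

The function $U_N$ does not depend on $\lambda_2$ for a given $N$, while $\mb$ increases with $\lambda_2$. By induction each $\Phi^k\mb$ is nondecreasing in $\lambda_2$. So $U^*$ is nonincreasing in $\lambda_2$. Since $M(s)$ is nondecreasing in $\lambda_2$, the first claim follows from \eqref{eq:e}. Finally, $0\le N^*\le\mb$ gives $\widehat U_{r+\lambda_2}\le U^*\le\widehat U_r$, and the bounds follow from \eqref{eq:e} at $s=0$. \qed

\begin{thebibliography}{99}

\bibitem[Bobtcheff and Mariotti(2012)]{BM}
Bobtcheff, C. and Mariotti, T. (2012). Potential competition in preemption games. \emph{Games and Economic Behavior}, 75(1):53--66.

\bibitem[Carmona et~al.(2017)]{CDL}
Carmona, R., Delarue, F., and Lacker, D. (2017). Mean field games of timing and models for bank runs. \emph{Applied Mathematics and Optimization}, 76:217--260.

\bibitem[Christensen and Oli\'u(2026)]{CO}
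Christensen, S. and Oli\'u, F. (2026). Symmetric multiplayer preemption games for diffusions with absolutely continuous and singular stopping. arXiv:2612.01589.

\bibitem[De~Angelis and Ekstr\"om(2020)]{DE}
De Angelis, T. and Ekstr\"om, E. (2020). Playing with ghosts in a Dynkin game. \emph{Stochastic Processes and their Applications}, 130(10):6133--6156.

\bibitem[Ekstr\"om and Wang(2024)]{EW}
Ekstr\"om, E. and Wang, Y. (2024). Dynkin ghost games with asymmetry and consolation. arXiv:2411.04802.

\bibitem[Fudenberg and Tirole(1985)]{FT}
Fudenberg, D. and Tirole, J. (1985). Preemption and rent equalization in the adoption of new technology. \emph{Review of Economic Studies}, 52:383--401.

\bibitem[Hopenhayn and Squintani(2011)]{HS}
Hopenhayn, H. and Squintani, F. (2011). Preemption games with private information. \emph{Review of Economic Studies}, 78:667--692.

\bibitem[Hsiau et~al.(2014)]{HLY}
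Hsiau, S.-R., Lin, Y.-S., and Yao, Y.-C. (2014). Logconcave reward functions and optimal stopping rules of threshold form. \emph{Electronic Journal of Probability}, 19.

\bibitem[Karatzas and Shreve(1998)]{KS}
Karatzas, I. and Shreve, S. (1998). \emph{Methods of Mathematical Finance}. Springer.

\bibitem[Lambrecht and Perraudin(2003)]{LP}
Lambrecht, B. and Perraudin, W. (2003). Real options and preemption under incomplete information. \emph{Journal of Economic Dynamics and Control}, 27(4):619--643.

\bibitem[Leung and Li(2016)]{LL}
Leung, T. and Li, Z. (2016). Timing options for a startup with early termination and competition risks. arXiv:1601.03962.

\bibitem[Milgrom and Roberts(1990)]{MR}
Milgrom, P. and Roberts, J. (1990). Rationalizability, learning, and equilibrium in games with strategic complementarities. \emph{Econometrica}, 58:1255--1277.

\bibitem[Myerson(1998)]{My}
Myerson, R. (1998). Population uncertainty and Poisson games. \emph{International Journal of Game Theory}, 27:375--392.

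\bibitem[Riedel and Steg(2017)]{RS}
Riedel, F. and Steg, J.-H. (2017). Subgame-perfect equilibria in stochastic timing games. \emph{Journal of Mathematical Economics}, 72:36--50.

\bibitem[Trigeorgis(1991)]{Tri}
Trigeorgis, L. (1991). Anticipated competitive entry and early preemptive investment in deferrable projects. \emph{Journal of Economics and Business}, 43:143--156.

\end{thebibliography}
\end{document}
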